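# A Short Proof of the Two-Sided Guarantee for Robust Out-of-Distribution Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision must be taken without data from the target distribution, an ambiguity set can be learned from distributions that resemble the target and from others that differ from it. The main theorem of Han's paper on this model bounds the probability that the learned set misses a new compatible distribution, and the probability that it admits a new incompatible one. We give a short proof with the stated constants. It uses no optimization duality, no ghost sample and no grid of margins, and it imports only the bounded-differences inequalities. Both halves of the theorem follow from one margin inequality. That inequality lets the margin depend on the data, which the theorem requires and the original argument does not justify. The original statement leaves the bounds on centers and radii unspecified. We allow any a priori bound on the centers, and any bound on the radii at least as large as the one given by the triangle inequality.

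## 1 Introduction

A decision maker who does not know the law of an uncertain parameter $\boldsymbol\xi$ may protect a decision $\mathbf x$ against a whole set $\mathcal U$ of laws, by solving

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U}\ \mathbb E_{\boldsymbol\xi\sim\mathbb P}\{f(\mathbf x,\boldsymbol\xi)\}.\tag{1.1}$$

The optimal value bounds the true expected cost of the chosen decision whenever $\mathcal U$ contains the true law. Li, Xu, Huang and Shang [10] consider the case in which that law has never been sampled. Their framework, robust out-of-distribution stochastic optimization (RooDSO), treats it as a draw from a meta-distribution and fits a ball to the kernel mean embeddings of earlier draws.

Han [5] calls these draws *inclusive* and adds *exclusive* ones, which the ball should avoid by a margin $t^\star$. The kernel, the ball and the margin are learned together. The main statistical result, [5, Theorem 6], bounds the error probability on each side. This note addresses the following problem.

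**Problem 1.** *Prove the two-sided guarantee, with its stated constants and its learned margin, by a short argument that starts from the definition of the learning problem.*

### Motivation

**The existing argument has two long prerequisites.** Its count of training errors comes from the $\nu$-property of Liu, Wang, Chu and Wu [11], which is derived from a dual program and its optimality conditions. Its passage to new distributions, following [10], is the classical Rademacher margin bound [7, 14], which combines concentration, symmetrization and contraction.

**The margin is random.** The classical bound concerns a ramp loss whose width is fixed before sampling. In [5, Appendix A.6] it is applied to a ramp of width $t^\star$, which is computed from the same sample. That step needs a further argument.

**The usual remedy gives a weaker theorem.** A union bound over a geometric grid of margins adds a $\log\log$ term [4, 7]. In its textbook form it also replaces the constant $2$ by $4$ [14, Theorem 5.9]. The sharp halfspace bounds of [8] have unspecified constants, and the scenario bounds of [2] have a different form. We know of no earlier argument that yields the stated inequality.

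### Contributions

- **Error counts without duality.** Moving the radius and the margin slightly gives both counts. This is the familiar optimality argument for sample quantiles [6] and for the one-class $\nu$-property [15].

- **One replacement step.** A single three-line inequality does the work of symmetrization and contraction. It rearranges the coordinatewise proof of the contraction principle [9, 13], and its conclusion is classical.

- **One inequality for both sides.** A ramp is a difference of convex functions, a fact used for optimization in [3]. We write it as a difference of two absolute values and multiply through by its width, so that no Lipschitz constant depends on the margin. The resulting Proposition 3 is, to our knowledge, new. Four applications of it prove the theorem.

**Structure.** Section 2 recalls the model and counts its training errors. Section 3 states the margin inequality and the theorem, and Section 4 concludes. Appendix A contains the complete proofs.

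**Notation.** We write $(z)_+=\max\{z,0\}$. Given i.i.d. variables $Z_1,\dots,Z_n\sim\Psi$, their empirical measure is $\Psi_n$, and $\Psi g$ and $\Psi_n g$ denote integrals. With independent uniform signs $\sigma_i$, set

$$\mathfrak R_n(\mathcal F):=\mathbb E\sup_{g\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ig(Z_i),\qquad e_n:=\mathbb E\Big|\frac1n\sum_{i=1}^n\sigma_i\Big|.$$

This is the smallest of the usual normalizations of Rademacher complexity, so the theorem also holds under the others. Real numbers are identified with constant functions. As usual, suprema are assumed measurable. This is automatic in our application when the Hilbert spaces are separable.

## 2 The model

### 2.1 RooDSO with heterogeneous inclusive and exclusive clusters

Let $k_1,\dots,k_M$ be kernels with $k_m(\boldsymbol\xi,\boldsymbol\xi)\le C$, and let $\mu_{m,\mathbb Q}\in\mathcal H_m$ be the mean embedding of a distribution $\mathbb Q$ under $k_m$. For weights $\boldsymbol\beta$ in the probability simplex $\Delta_M$, the composite embedding

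$$\mu_{\boldsymbol\beta,\mathbb Q}:=\big(\sqrt{\beta_m}\,\mu_{m,\mathbb Q}\big)_{m=1}^M\in\mathcal H_1\oplus\dots\oplus\mathcal H_M$$

has norm at most $\sqrt C$. Together with a center $\mu_c=(\sqrt{\beta_m}\,\mu_{c,m})_{m=1}^M$, the weights determine the squared distance

$$d(\mathbb Q):=\|\mu_{\boldsymbol\beta,\mathbb Q}-\mu_c\|^2.\tag{2.1}$$

The data are inclusive distributions $\mathbb P_1^+,\dots,\mathbb P_{N^+}^+$ and exclusive distributions $\mathbb P_1^-,\dots,\mathbb P_{N^-}^-$, with $N=N^++N^-$. The learning problem is

$$\min_{\substack{\boldsymbol\beta\in\Delta_M,\ \mu_c\\ r\in\mathbb R,\ t\ge0}}\ N(\nu r-\eta t)+2\lambda\|\boldsymbol\beta\|_2^2+\sum_{i=1}^{N^+}\big(d(\mathbb P_i^+)-r\big)_++b\sum_{j=1}^{N^-}\big(r+t-d(\mathbb P_j^-)\big)_+.\tag{2.2}$$

This is problem (HIEDC-$\mathcal P$) of [5] with the slacks eliminated, the objective doubled, and the squared radius $r=\|\mu_c\|^2-s$ used in place of the variable $s$. The hyperparameters satisfy $\nu,b>0$, $\eta,\lambda\ge0$, $\nu+\eta<N^+/N$ and $\eta\le bN^-/N$.

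Stars denote the components of a minimizer. Its *score* is $h:=d^\star-r^\star$, and the learned ambiguity set is $\{\mathbb Q:h(\mathbb Q)\le0\}$.

### 2.2 Training errors

The hyperparameters prescribe the two error budgets

$$\tau^+:=\min\Big\{\frac{N(\nu+\eta)}{N^+},1\Big\},\qquad\tau^-:=\min\Big\{\frac{N\eta}{bN^-},1\Big\}.$$

**Lemma 1** (Error counts and a priori bounds). *Every minimizer of (2.2) with $t^\star>0$ satisfies*

$$\#\{i:h(\mathbb P_i^+)>0\}\le\tau^+N^+,\qquad\#\{j:h(\mathbb P_j^-)<t^\star\}\le\tau^-N^-.\tag{2.3}$$

*Moreover, $0\le r^\star\le\max_i d^\star(\mathbb P_i^+)$ and $\|\mu_c^\star\|\le2\sqrt C\max\{1,b\}/\nu$.*

## 3 Analysis of the model

### 3.1 A margin inequality with a free margin

In this subsection $\Psi$ is any probability measure. We begin with the classical estimate in expectation.

**Lemma 2** (Replacement). *If $\mathcal F$ is a uniformly bounded class and $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then*

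$$\mathbb E\sup_{g\in\mathcal F}(\Psi_n-\Psi)\varphi(g)\le2\,\mathfrak R_n(\mathcal F).$$

The next result allows the function and the margin to be chosen together after the sample is seen.

**Proposition 3** (Margin inequality). *Let $\Theta$ be a fixed nonempty set of pairs $(g,t)$, where the functions $g$ are uniformly bounded and the numbers $t$ lie in a compact subinterval of $(0,\infty)$. Suppose that*

$$\kappa\ \ge\ \mathfrak R_n(\{g\})+\mathfrak R_n(\{g-t\})+\mathfrak R_n(\{t\}),\tag{3.1}$$

*where each of the three classes is obtained by letting $(g,t)$ range over $\Theta$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Psi\{g\le0\}\le\Psi_n\{g<t\}+\frac\kappa t+\sqrt{\frac{\log(1/\delta)}{2n}}\qquad\text{for all }(g,t)\in\Theta.\tag{3.2}$$

For a single margin, the right side of (3.1) equals $2\mathfrak R_n(\{g\})$, and (3.2) is the classical margin bound.

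### 3.2 The two-sided guarantee

**Assumption 1** (Two meta-distributions). *The $\mathbb P_i^+$ are i.i.d. with law $\Psi^+$, and the $\mathbb P_j^-$ are i.i.d. with law $\Psi^-$.*

The score class of [5] consists of all scores with feasible weights and bounded centers and radii. The bounds are not named there, so we fix them now. Let $\Lambda$ be any deterministic bound on the norm of the learned center; Lemma 1 supplies one. No embedding is farther than $\sqrt C+\Lambda$ from such a center. We bound the squared radius by any $T\ge(\sqrt C+\Lambda)^2$ and put

$$\mathcal D:=\{d\text{ as in (2.1)}:\boldsymbol\beta\in\Delta_M,\ \|\mu_c\|\le\Lambda\},\qquad\mathcal G:=\{d-r:d\in\mathcal D,\ 0\le r\le T\}.\tag{3.3}$$

Every $d\in\mathcal D$ takes values in $[0,T]$. We write $\mathfrak R_n^\pm$ for Rademacher complexity under $\Psi^\pm$.

**Theorem 4** (Two-sided generalization; Theorem 6 of [5]). *Under Assumption 1, fix $\delta\in(0,1)$ and $\gamma>0$. With probability at least $1-\delta$, every minimizer of (2.2) with $t^\star>0$ satisfies both*

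$$\Psi^+\{h>\gamma\}\le\tau^++\frac2\gamma\,\mathfrak R^+_{N^+}(\mathcal G)+\sqrt{\frac{\log(4/\delta)}{2N^+}},\tag{3.4a}$$

$$\Psi^-\{h\le0\}\le\tau^-+\frac2{t^\star}\,\mathfrak R^-_{N^-}(\mathcal G)+\sqrt{\frac{\log(4/\delta)}{2N^-}}.\tag{3.4b}$$

The proof applies Proposition 3 at level $\delta/4$, once on the inclusive side and three times on the exclusive side. It needs neither uniqueness of the minimizer nor independence between the two families.

**Remark 1** (Smaller score classes). Suppose $\mathcal G$ is replaced by an arbitrary fixed, uniformly bounded class that contains $h$. The proof of (3.4a) is unchanged. Taking $\Theta=\mathcal G\times\{t_0\}$ gives (3.4b) with any preassigned margin $t_0>0$ in place of $t^\star$, whenever $t^\star\ge t_0$. These are the conclusions that the argument of [5] supports. The range of radii in (3.3) is needed only to obtain (3.4b) at the learned margin, and we do not claim that inequality for classes with a smaller range.

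## 4 Concluding remarks

The guarantee uses little of the model. Optimality in the two scalars $r$ and $t$ controls the training errors, and one inequality transfers both counts to new distributions. The kernels enter only through boundedness and through the value of $\mathfrak R_n^\pm(\mathcal G)$. Learning the margin adds no term to the bound, because the complexity that $\mathcal G$ already carries for its radius is enough to cover the margin too. Whether (3.4b) holds at the learned margin for every class in Remark 1 is left open.

## Appendix A Proofs

### A.1 Standard facts

We import the bounded-differences inequalities ([12]; [1, Theorem 6.2 and Corollary 3.2]). If a function $Y$ of $n$ independent variables changes by at most $1/n$ when any one variable is changed, then

$$\Pr\{Y>\mathbb EY+s\}\le\exp(-2ns^2)\quad(s>0),\qquad\operatorname{Var}Y\le\frac1{4n}.\tag{A.1}$$

The average of $n$ random signs has second moment $1/n$ and fourth moment at most $3/n^2$. Hölder's inequality therefore gives $e_n\ge1/\sqrt{3n}$, so any such $Y$ satisfies $\mathbb E|Y-\mathbb EY|\le e_n$.

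For a bounded set $I\subset\mathbb R$ of diameter $|I|$, we have $\sup_{t\in I}tX=(\inf I)X+|I|X_+$. Hence, for centered $X$,

$$\mathbb E\sup_{t\in I}tX=\tfrac12|I|\,\mathbb E|X|,\qquad\text{and in particular}\qquad\mathfrak R_n(I)=\tfrac12|I|\,e_n.\tag{A.2}$$

Finally, the definition gives $\mathfrak R_n\ge0$ and $\mathfrak R_n(\mathcal F\pm\mathcal F')=\mathfrak R_n(\mathcal F)+\mathfrak R_n(\mathcal F')$.

### A.2 Proof of Lemma 1

Let $m^+$ and $m^-$ be the two counts in (2.3). For small $\varepsilon>0$, we may replace $(r^\star,t^\star)$ by $(r^\star+\varepsilon,t^\star-\varepsilon)$ or by $(r^\star,t^\star-\varepsilon)$. The objective changes by

$$\varepsilon\big(N(\nu+\eta)-m^+\big)\qquad\text{and}\qquad\varepsilon\big(N\eta-bm^-\big),$$

respectively. Both changes are nonnegative by optimality, which proves (2.3).

Since $m^+\le N(\nu+\eta)<N^+$, some $i$ has $r^\star\ge d^\star(\mathbb P_i^+)\ge0$. If $r^\star$ exceeded every $d^\star(\mathbb P_i^+)$, moving to $(r^\star-\varepsilon,t^\star+\varepsilon)$ would lower the objective by $\varepsilon N(\nu+\eta)$.

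Lastly, replace $(\mu_c^\star,r^\star)$ by $(0,r^\star-\|\mu_c^\star\|^2)$. The first term of (2.2) falls by $N\nu\|\mu_c^\star\|^2$, and each hinge argument moves by at most $2\sqrt C\|\mu_c^\star\|$. Optimality gives $N\nu\|\mu_c^\star\|^2\le2\sqrt C\|\mu_c^\star\|(N^++bN^-)$, which implies the bound on the center. ∎

### A.3 Proof of Lemma 2

Let $u:\mathcal F\to\mathbb R$ be bounded, let $Z\sim\Psi$, and let $\sigma$ be an independent sign. Then

$$\begin{aligned}
\mathbb E\sup_g\big[u(g)+\varphi(g(Z))-\Psi\varphi(g)\big]
&\le\mathbb E\sup_g\Big[\frac{u(g)}2+\varphi(g(Z))\Big]+\mathbb E\sup_{g'}\Big[\frac{u(g')}2-\varphi(g'(Z))\Big]\\
&\le\mathbb E\sup_{g,g'}\Big[\frac{u(g)+u(g')}2+|g(Z)-g'(Z)|\Big]\\
&=\mathbb E\sup_g\big[u(g)+2\sigma g(Z)\big].
\end{aligned}$$

The first line splits the supremum and uses $\sup\mathbb E\le\mathbb E\sup$. The second uses the Lipschitz property. In the third, symmetry in $g,g'$ removes the absolute value, and the supremum then separates into the cases $\sigma=\pm1$.

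Apply this for $i=1,\dots,n$ in turn, conditionally on the variables of index other than $i$, with $u$ the sum of the other $n-1$ terms. Step $i$ replaces $\varphi(g(Z_i))-\Psi\varphi(g)$ by $2\sigma_ig(Z_i)$ and does not decrease the expected supremum. Dividing by $n$ gives the claim. ∎

### A.4 Proof of Proposition 3

For $(g,t)\in\Theta$, let

$$\ell_{g,t}:=\frac{t+|g-t|-|g|}{2t},\qquad\text{so that}\qquad\mathbf 1\{g\le0\}\le\ell_{g,t}\le\mathbf 1\{g<t\}.$$

The variable

$$Y:=\sup_{(g,t)\in\Theta}\Big[(\Psi-\Psi_n)\ell_{g,t}-\frac\kappa t\Big]$$

changes by at most $1/n$ when one observation changes. By (A.1), it suffices to show that $\mathbb EY\le0$.

Suppose that $\mathbb EY>0$, and let $t_0>0$ be the infimum of the margins in $\Theta$. If $(g,t)$ attains $Y$ to within $\varepsilon$, multiplication by $t$ gives

$$\kappa+t\,\mathbb EY\le t(\Psi-\Psi_n)\ell_{g,t}+t(\mathbb EY-Y)+t\varepsilon.$$

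Insert the formula for $\ell_{g,t}$, bound each term by its supremum, and let $\varepsilon\downarrow0$:

$$\kappa+t_0\,\mathbb EY\le\tfrac12\sup_\Theta(\Psi_n-\Psi)|g|+\tfrac12\sup_\Theta(\Psi-\Psi_n)|g-t|+\sup_\Theta t(\mathbb EY-Y).$$

Now take expectations. By Lemma 2 with $\varphi=\pm|\cdot|$, the first two terms contribute at most $\mathfrak R_n(\{g\})$ and $\mathfrak R_n(\{g-t\})$. By (A.2) and $\mathbb E|Y-\mathbb EY|\le e_n$, the third contributes at most $\mathfrak R_n(\{t\})$. Thus (3.1) gives $\kappa+t_0\mathbb EY\le\kappa$, a contradiction. ∎

### A.5 Proof of Theorem 4

By Lemma 1, every minimizer with $t^\star>0$ has $0\le r^\star\le T$, so $h\in\mathcal G$.

*Inclusive side.* Apply Proposition 3 at level $\delta/4$ to $\Theta=\{(\gamma-g,\gamma):g\in\mathcal G\}$. Condition (3.1) holds with $\kappa=2\mathfrak R^+_{N^+}(\mathcal G)$. For the pair $(\gamma-h,\gamma)$, the two events in (3.2) are $\{h\ge\gamma\}$ and $\{h>0\}$. Together with (2.3), this gives (3.4a).

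*Exclusive side.* Let $n=N^-$ and, using (A.2), put

$$\kappa:=2\mathfrak R_n^-(\mathcal G)=2\mathfrak R_n^-(\mathcal D)+Te_n>0.$$

Consider all pairs $(d-r,t)$ with $d\in\mathcal D$, $r\ge0$, $t\ge\kappa$ and $r+t\le T$. The three nonnegative lengths

$$r,\qquad t,\qquad T-r-t$$

sum to $T$, so one of them is at least $T/3$. For $k=1,2,3$, let $\Theta_k$ consist of the pairs whose $k$-th length is at least $T/3$. On $\Theta_k$, that length lies in $[T/3,T]$ and the other two lie in $[0,2T/3]$. Each of $r$, $r+t$ and $t$ is therefore confined to an interval of length $2T/3$. By (A.2), the right side of (3.1) is at most

$$2\mathfrak R_n^-(\mathcal D)+3\cdot\frac12\cdot\frac{2T}3\,e_n=\kappa.$$

Apply Proposition 3 at level $\delta/4$ to each nonempty $\Theta_k$. With probability at least $1-3\delta/4$, inequality (3.2), with $\log(4/\delta)$ in place of $\log(1/\delta)$, holds for all the pairs considered.

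If $t^\star<\kappa$ or $\tau^-=1$, the right side of (3.4b) is at least $1$ and there is nothing to prove. Otherwise (2.3) provides an index $j$ with $r^\star+t^\star\le d^\star(\mathbb P_j^-)\le T$. Then $(h,t^\star)$ is one of the pairs considered, and (3.2) with (2.3) gives (3.4b).

The failure probabilities on the two sides add up to at most $\delta/4+3\delta/4=\delta$. ∎
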